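# The Exact Leading Constant in the Deterministic Black-Box Complexity of a Strict Pseudo-Contraction Composed with an Equilibrium Resolvent

Claude

*Autonomous unpublished manuscript*

**Abstract :** The linesearch algorithms of Rattanaseeha, Wangkeeree and Wangkeeree apply an $L$-strict pseudo-contraction $T$ directly after the resolvent $J$ of a monotone generalized equilibrium problem. We consider deterministic methods in an infinite-dimensional Hilbert space that evaluate only the fixed mapping $TJ$, and we assume that a common solution exists. For every $L\in(0,1)$, the optimal worst-case number of evaluations needed to reduce $\|x-TJx\|$ to $\varepsilon$ times the initial distance from the solution set is $(\Lambda(L)+o(1))/\varepsilon$ as $\varepsilon\to0$. The constant $\Lambda(L)$ is given explicitly by the Riemann map of an ellipse of eccentricity $L$, and it grows exponentially in $(1-L)^{-1/2}$. Affine problems give the lower bound. Strongly convergent anchored Mann iterations with finite memory come arbitrarily close to it on the whole nonlinear class.

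**Keywords :** generalized equilibrium problem; strict pseudo-contraction; oracle complexity; conformal mapping; strong convergence.

**2020 Mathematics Subject Classification :** 47H09; 47J25; 65Y20; 30C20.

## 1 Introduction

All Hilbert spaces in this paper are real. Let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty closed convex sets, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split feasibility problem [1] asks for $x\in C$ with $Ax\in Q$. Moudafi [2] replaced the two sets by solution sets of equilibrium problems. Kazmi and Rizvi [3] allowed generalized equilibrium problems, whose solution sets have the form
$$S_{\rm GEP}(Q,g,h)=\{x\in Q: g(x,y)+h(x,y)\ge0\ \ \forall y\in Q\}.$$
Dinh et al. [4] added fixed point constraints for nonexpansive mappings to the split equilibrium problem.

A mapping $T$ defined on $Q$ is an *$L$-strict pseudo-contraction*, $0\le L<1$, if
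$$\|Tx-Ty\|^2\le\|x-y\|^2+L\|(I-T)x-(I-T)y\|^2\qquad\forall x,y\in Q. \tag{1.1}$$
Rattanaseeha, Wangkeeree and Wangkeeree [5] extended the algorithms of [4] to such mappings. Their methods use the second space through the correction $\mu A^*(TJ-I)A$, where $J$ is the resolvent of $g+h$ and $T$ is a convex combination of strict pseudo-contractions. We ask how much any method can achieve with this composition.

To isolate the question, take $\mathcal H_1=\mathcal H_2=\mathcal H$ and $A=I$, impose no constraint in the first space, and fix the resolvent parameter and the convex weights. The problem of [5] becomes:
$$\text{find } x\in\Omega:=S_{\rm GEP}(Q,g,h)\cap\operatorname{Fix}(T),\qquad\text{given that }\Omega\neq\emptyset. \tag{1.2}$$
Put $M=TJ$. Then $\operatorname{Fix}(M)=\Omega$ (cf. [6, Theorem 3.6]), and both algorithms of [5] use only values of $M$.

Let $\mathcal H$ be infinite-dimensional. A *method* receives $L$ and a guess $x^g$, evaluates $M$ at points chosen by any deterministic adaptive rule, and returns a point $\hat x$. This covers inertial, extragradient, hybrid projection and Anderson-type schemes. Let $N(L,\varepsilon)$ be the least $N$ such that some method with at most $N$ evaluations guarantees
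$$\|\hat x-M\hat x\|\le\varepsilon\operatorname{dist}(x^g,\Omega)$$
for every $x^g$ and every problem (1.2) satisfying Assumption I below.

For $L<1/2$, the composition rule of [6, 7, 8] shows that $M$ is a strict pseudo-contraction with constant $L/(1-L)$. Lieder's estimate for the Halpern iteration [9] then gives
$$N(L,\varepsilon)\le\frac{2(1-L)}{(1-2L)\varepsilon}. \tag{1.3}$$
Park and Ryu [10] proved that Lieder's estimate is optimal for a single nonexpansive mapping, which settles the case $L=0$. For $L>1/2$ the composition rule fails [6, 8], and Algorithm I of [5] can diverge (Remark 3.3). The cohypomonotone method of [11] requires the product of the cohypomonotonicity and Lipschitz constants to be less than one. For $I-M$, this excludes $L$ near $1$.

Put $\ell=(1+L)/(1-L)$ and $b=\operatorname{arccosh}(1/L)$. We prove that, for every $L\in(0,1)$,
$$\lim_{\varepsilon\to0}\varepsilon N(L,\varepsilon)=\Lambda(L):=\frac{b}{\pi\sqrt\ell}\Bigg(\sum_{j=0}^\infty\operatorname{sech}\frac{(2j+1)\pi^2}{2b}\Bigg)^{-1}. \tag{1.4}$$
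For example, $\Lambda(0.4)\approx3.81$, whereas (1.3) gives $6$. The constant stays finite at the classical threshold, with $\Lambda(1/2)\approx5.13$. It then grows quickly: $\Lambda(0.9)\approx660$, $\Lambda(0.99)\approx2\cdot10^{12}$, and
$$\Lambda(L)\sim\frac{e^{\pi^2\sqrt\ell/4}}{\pi\ell}\qquad\text{as }L\to1. \tag{1.5}$$
The lower bound also applies to the full problem of [5], for methods that access $g,h,T$ only through $M$. It does not cover methods that use $Jx$ separately or vary the resolvent parameter. The upper bound concerns (1.2).

Several ingredients have earlier sources. The reduction of a lower bound to polynomial approximation follows Nemirovsky [12]; see [13] for complex spectra. Our spectral curve continues the Cartesian ovals found for averaged operators in [14], and the polynomial estimate is a Bernstein inequality on a curve, in the spirit of [15]. Conformal maps have long been used to design iterations for linear systems [16]. Kanas and Sugawa [17] proved that the map used here has positive Taylor coefficients. Summing monotonicity inequalities by Fourier analysis is the multiplier method of [18, 19].

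The main new step is Lemma 3.4. It obtains separate multipliers for $J$ and $T$ from the Riemann map, and these show that nonlinear problems have the same leading constant as affine ones.

## 2 Preliminaries

Fix $L\in(0,1)$ and $\alpha>0$.

**Assumption I :** The set $Q\subset\mathcal H$ is nonempty, closed and convex, $T:Q\to\mathcal H$ satisfies (1.1), and $\varphi=g+h$ satisfies, for all $x,y,z\in Q$:

(B1) $\varphi(x,x)=0$;

(B2) $\varphi(x,y)+\varphi(y,x)\le0$;

(B3) $\limsup_{t\downarrow0}\varphi(tz+(1-t)x,y)\le\varphi(x,y)$;

(B4) $\varphi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [20] *For each $x\in\mathcal H$ there is exactly one $Jx\in Q$ such that $\varphi(Jx,y)+\alpha^{-1}\langle y-Jx,Jx-x\rangle\ge0$ for all $y\in Q$. The mapping $J$ is firmly nonexpansive, and $\operatorname{Fix}(J)=S_{\rm GEP}(Q,g,h)$.*

Expanding the square shows that (1.1) holds if and only if $LI+(1-L)T$ is nonexpansive. Hence $T$ is $\ell$-Lipschitz. By the standard properties of nonexpansive mappings [21], $I-T$ and $I-J$ are demiclosed at $0$, and $\Omega$ is closed and convex.

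**Lemma 2.2.** (Bernstein; see [22]) *An entire function of exponential type at most $\sigma$ that is bounded by $1$ on a line has derivative bounded by $\sigma$ on that line.*

**Lemma 2.3.** [23] *Suppose that $0\le s_k\le(1-1/k)s_{k-1}+t_k/k+u_k$ for large $k$, where $\limsup t_k\le0$, $u_k\ge0$ and $\sum u_k<\infty$. Then $s_k\to0$.*

The remaining lemmas are proved here.

**Lemma 2.4.** *Let $w,y,d,r$ be the differences between the values at $x$ and $x'$ of $J$, $M$, $J-M$ and $I-M$, respectively. Then:*

(a) $\langle y+d,r-d\rangle\ge0$ *and* $2\langle y,d\rangle+(1+L)\|d\|^2\ge0$;

(b) $2\langle y,r\rangle\ge-\|r\|^2/(1-L)$ *and* $2\langle w,r\rangle\ge(1-L)\|d\|^2$;

(c) $(1-t)\|y\|\le\ell\|x-x'-ty\|$ *for* $0\le t<1$.

*Proof.* Since $w=y+d$, part (a) restates firm nonexpansiveness and (1.1). Twice the first inequality plus the second gives
$$2\langle y,r\rangle+2\langle d,r\rangle-(1-L)\|d\|^2\ge0,$$
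which implies (b). Part (a) also gives $\langle w,x-x'\rangle\ge\|w\|^2\ge\langle w,y\rangle$. Thus $\|x-x'-ty\|\ge(1-t)\|w\|\ge(1-t)\|y\|/\ell$. ∎

**Lemma 2.5.** *For each $\theta>0$ there is a method, using a number of evaluations that depends only on $L$ and $\theta$, whose output $u$ satisfies*
$$\|u-p\|\le(1+\theta)\|x^g-p\|,\qquad\|u-Mu\|\le\theta\|x^g-p\|\qquad\forall p\in\Omega.$$

*Proof.* Call $t\in[0,1)$ accessible if the following two conditions hold.

- The equation $y=M(z+ty)$ has a solution $V_tz$ for every $z$.
- For each $\kappa>0$, a number of evaluations depending only on $L,t,\kappa$ turns any pair $(z,y)$ into a point $y'$ with $\|y'-V_tz\|\le\kappa\|y-V_tz\|$.

By Lemma 2.4(c), $V_t$ is then single-valued and $\ell/(1-t)$-Lipschitz. Clearly $0$ is accessible.

Let $t$ be accessible and put $s=(1-t)/(2\ell)$. The mapping $y\mapsto V_t(z+sy)$ is a $\frac12$-contraction, and its fixed point is $V_{t+s}z$. Evaluating this mapping approximately, from the guess $y$ and with $\kappa=\frac16$, multiplies the distance to the fixed point by at most $\frac12+\frac16\cdot\frac32=\frac34$. Repetition shows that $t+s$ is accessible. Hence accessible numbers come arbitrarily close to $1$.

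Take an accessible $t\ge L$, and put $y=V_t((1-t)x^g)$, $x=(1-t)x^g+ty$ and $R=\|x^g-p\|$. Then $Mx=y$ and $x-Mx=(1-t)(x^g-y)$. Lemma 2.4(b) gives $2\langle y-p,x^g-y\rangle\ge-\|x^g-y\|^2$, that is, $\|y-p\|\le R$. So $\|x-p\|\le R$ and $\|x-Mx\|\le2(1-t)R$. Starting from the guess $x^g$ for $y$, we can compute $x$ within $2\kappa R$. Since $M$ is $\ell$-Lipschitz, it remains to choose $1-t$ and $\kappa$ small. ∎

Put $c=L/(1+L)$ and
$$\mathcal E=\{w\in\mathbb C:|w|-L\operatorname{Re}w<1-L\}.$$
This is the interior of the ellipse with eccentricity $L$, foci $0$ and $2c$, and right vertex $1$. It is the image of the strip $|t|<b$ under $w=c(1-\cos(s+it))$. In these coordinates,
$$|w|=c(\cosh t-\cos s),\qquad|w|+|w-2c|=2c\cosh t. \tag{2.1}$$
Let $F$ map the unit disc conformally onto $\mathcal E$, with $F(0)=0$ and $F'(0)>0$. It has real coefficients, extends conformally across the unit circle, and satisfies $F(1)=1$. Put $G=-\log|F^{-1}|$ in $\mathcal E$ and $G=0$ elsewhere.

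**Lemma 2.6.** *For $|t|\le b$,*
$$G\big(c(1-\cos(s+it))\big)=2\sum_{j\in\mathbb Z}\operatorname{artanh}\frac{\cos(\pi t/2b)}{\cosh(\pi(s-2\pi j)/2b)}. \tag{2.2}$$
*Moreover, $\Lambda(L)=2F'(1)$, and (1.5) holds.*

*Proof.* With $\xi=s+it$, the $j$th summand equals $-\log|\tanh(\pi(\xi-2\pi j)/4b)|$. Both sides of (2.2) are therefore $2\pi$-periodic and vanish for $|t|=b$. Both are harmonic apart from the singularities $-2\log|\xi-2\pi j|$. They agree by the maximum principle.

Differentiate in $t$ at $(s,t)=(\pi,b)$, where $w=1$ and $\partial_tw=c\sinh b=\ell^{-1/2}$. This gives
$$\frac{1}{\sqrt\ell\,F'(1)}=\frac{2\pi}{b}\sum_{j\ge0}\operatorname{sech}\frac{(2j+1)\pi^2}{2b},$$
so $\Lambda(L)=2F'(1)$. Finally, (1.5) follows from $b=2\operatorname{artanh}(\ell^{-1/2})$. ∎

## 3 Main Results

### 3.1 A Lower Bound

The reciprocals of the points of $\partial\mathcal E$ form the limaçon
$$\Gamma=\Big\{e^{i\theta}\,\frac{1-L\cos\theta}{1-L}:\theta\in\mathbb R\Big\}.$$
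Let $\mathcal P_N$ be the set of real polynomials $q$ of degree at most $N+1$ with $q(1)=0$ and $q'(1)=1$. Put
$$E_N=\min_{q\in\mathcal P_N}\max_{z\in\Gamma}|q(z)|>0.$$

**Lemma 3.1.** *For every method with at most $N$ evaluations and $x^g=0$, there is a problem satisfying Assumption I, with $Q=\mathcal H$, $h=0$, affine $J$ and $T$, and $\operatorname{dist}(x^g,\Omega)=1$, for which $\|\hat x-M\hat x\|\ge E_N$.*

*Proof.* Consider a minimizer of the convex function $q\mapsto\max_\Gamma|q|^2$ on the $N$-dimensional affine space $\mathcal P_N$. There, zero is a convex combination of the gradients of $q\mapsto|q(z)|^2$ at points $z$ where the maximum is attained. By Carathéodory's theorem and convexity, there are $n\le N+1$ points $z_l\in\Gamma\setminus\{1\}$ and weights $\varrho_l>0$ with sum $1$ such that
$$\sum_l\varrho_l|q(z_l)|^2\ge E_N^2\qquad\forall q\in\mathcal P_N. \tag{3.1}$$
With $\theta_l=\arg z_l$, we have
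$$z_l=\frac{t_l}{1+i\tau_l},\qquad t_l=\frac{e^{i\theta_l}-L}{1-L}\ne1,\qquad\tau_l=\frac{L\sin\theta_l}{1-L\cos\theta_l}.$$

Regard $V=\mathbb C^n$ as a real Hilbert space. Put $Z=\operatorname{diag}(z_l)$, $p_0=(\sqrt{\varrho_l})_l$ and $M_0\xi=p_0+Z(\xi-p_0)$. For a real linear isometry $U:V\to\mathcal H$, define $p=Up_0$ and
$$g(x,y)=\alpha^{-1}\langle U\operatorname{diag}(i\tau_l)U^*(x-p),y-x\rangle,\qquad Tx=p+U\operatorname{diag}(t_l)U^*(x-p).$$
The operator in $g$ is skew, and $LI+(1-L)T$ is nonexpansive. Thus Assumption I holds, $\Omega=\{p\}$, $\|p\|=1$ and $M=UM_0U^*$.

We choose $U$ while the method runs. Let $V_0=\{0\}$, and let $V_j$ be the real span of the vectors $Z^k(I-Z)p_0$ with $0\le k<j$. Then $M_0V_{j-1}\subset V_j$.

Suppose that $U$ is defined on $V_{j-1}$ when the $j$th query $x_j$ is made. Let $U\xi_j$ be the projection of $x_j$ onto $UV_{j-1}$. Extend $U$ isometrically to $V_j$ so that $U(V_j\ominus V_{j-1})$ is orthogonal to $x_1,\dots,x_j$, and answer $UM_0\xi_j$. We may assume that exactly $N$ queries are made. At the end, extend $U$ to $V$ so that $U(V\ominus V_N)$ is orthogonal to all queries and to $\hat x$.

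Then $U^*x_j=\xi_j$, so every answer is a true value of $M$. Also $U^*\hat x=s(Z)(I-Z)p_0$ for a real polynomial $s$ of degree less than $N$. Therefore
$$U^*(\hat x-M\hat x)=q(Z)p_0,\qquad q(z)=(z-1)\big(1+(z-1)s(z)\big)\in\mathcal P_N,$$
and (3.1) completes the proof. ∎

**Theorem 3.2.** *For every $L\in(0,1)$, we have $\liminf_{\varepsilon\to0}\varepsilon N(L,\varepsilon)\ge\Lambda(L)$. If $1/2\le L<1$ and $0<\varepsilon\le1/6$, then also*
$$N(L,\varepsilon)+1\ge\frac{e^{\sqrt\ell}}{41\,\ell\,\varepsilon}. \tag{3.2}$$

*Proof.* Let $q_N$ attain $E_N$. The maximum principle, applied inside and outside $\Gamma$, gives
$$|q_N(z)|\le E_N\,e^{(N+1)G(1/z)}\qquad(z\ne0). \tag{3.3}$$
Near $z=1$ we have $G(1/z)=\max\{0,\operatorname{Re}(z-1)\}/F'(1)+O(|z-1|^2)$. Hence the functions
$$f_N(\zeta)=E_N^{-1}e^{-\zeta/2}\,q_N\big(1+F'(1)\zeta/N\big)$$
form a normal family, and each limit $f$ as $N\to\infty$ satisfies $|f(\zeta)|\le e^{|\operatorname{Re}\zeta|/2}$. Lemma 2.2 gives $|f'(0)|\le1/2$. Since $f_N'(0)=F'(1)/(NE_N)$, we obtain $\liminf NE_N\ge2F'(1)=\Lambda(L)$. By Lemma 3.1, $E_{N(L,\varepsilon)}\le\varepsilon$. In particular $N(L,\varepsilon)\to\infty$, and the first assertion follows.

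Now let $L\ge1/2$. Then $\ell\ge3$, $c\ge1/3$ and $2\le b\sqrt\ell\le2.29<\pi^2/4$. Suppose that $|z-1|\le1/2$ and $w=1/z\in\mathcal E$. As $|w|\ge2/3\ge c\cosh b$, (2.1) allows us to take $s\in[\pi/2,3\pi/2]$. Each argument of artanh in (2.2) is then at most $2e^{-\sqrt3}$. Using $\operatorname{artanh}x\le x/(1-x^2)$ and summing two geometric series gives
$$G(w)\le10e^{-\sqrt\ell}\cos(\pi t/2b).$$
By (2.1) and $|w|\le1$,
$$\cos\frac{\pi t}{2b}\le1-\frac{t^2}{b^2}\le\frac{2(\cosh b-\cosh t)}{b^2}\le\frac{2|w-1|}{cb^2}\le\frac32\ell|z-1|.$$
Thus $G(1/z)\le15\ell e^{-\sqrt\ell}|z-1|$ whenever $|z-1|\le1/2$. Take $N=N(L,\varepsilon)$. Cauchy's estimate on the circle $|z-1|=e\varepsilon<1/2$, together with (3.3), yields
$$1=q_N'(1)\le e^{-1}\exp\big(15e\,\ell\,\varepsilon\,(N+1)e^{-\sqrt\ell}\big).$$
Since $15e<41$, this proves (3.2). ∎

**Remark 3.3.** For $L>1/2$, the point $z\in\Gamma$ with $\cos\theta=1/(2L)$ has $\operatorname{Re}z=1/(4L(1-L))>1$. On the corresponding planar problem, Algorithm I of [5] multiplies the error by $1+\mu(z-1)$. It therefore diverges from every $x^0\neq p$, for every $\mu>0$. So [5, Theorem 3.2] needs further hypotheses. Its proof drops a positive term in passing from (3.7) to (3.8) there.

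### 3.2 A Strongly Convergent Algorithm and a Matching Upper Bound

For a sequence indexed by $\mathbb Z$, write $\Delta v_k=v_k-v_{k-1}$ and $v_k^{[j]}=v_k+\dots+v_{k-j+1}$. The subscript $2$ denotes the norm and inner product of $\ell^2(\mathbb Z;\mathcal H)$. Fix $\delta\in(0,1)$. From now on, $C$ and the constants in $O(\cdot)$ depend only on $L$ and $\delta$.

**Lemma 3.4.** *There are an integer $n$, a constant $c_0>0$ and positive numbers $a_j,\lambda_j,\nu_j$ $(1\le j\le n)$ such that*
$$\sum_ja_j=1,\qquad m:=\sum_jja_j\le(1+\delta)\Lambda(L)/2,$$
*and the following holds. Put*
$$\Psi_j(y,d,r)=2\lambda_j\langle y+d,r-d\rangle+\nu_j\big(2\langle y,d\rangle+(1+L)\|d\|^2\big).$$
*If $v,\omega,e\in\ell^2(\mathbb Z;\mathcal H)$, $\gamma_k=\sum_ja_jv_{k-j}-v_k+e_k$ and $D^2=\|\Delta v\|_2^2+\|\omega\|_2^2$, then*
$$\sum_k\sum_j\Psi_j\big(v_k^{[j]},\omega_k^{[j]},\gamma_k^{[j]}\big)\le-c_0D^2+2\langle v,e\rangle_2+CD\|e\|_2. \tag{3.4}$$

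*Proof.* We first construct infinite sequences of coefficients and then truncate them.

*The multipliers.* The formula
$$\Pi\big(c(1-\cos\xi)\big)=c\big(\cosh b-\cos(\xi-ib)\big),\qquad0<\operatorname{Im}\xi\le b,$$
defines a zero-free analytic function on $\overline{\mathcal E}\setminus[0,2c]$ that commutes with conjugation. By (2.1), $\Pi(w)=|w|$ on $\partial\mathcal E$. On the upper edge of the slit, $\xi=s\in(0,\pi)$ and $\operatorname{Im}\Pi=-c\sinh b\,\sin s<0$. The function $1/\Pi$ is bounded except near $0$, where it is $O(|w|^{-1/2})$.

Let $\psi=(\Pi\circ F)^{\pm1}$, which equals $|F|^{\pm1}$ on the unit circle. Contracting the circle onto the slit gives, for $j\ge1$,
$$\frac1{2\pi i}\oint\psi(\zeta)\zeta^{j-1}d\zeta=-\frac1\pi\int_0^{F^{-1}(2c)}\operatorname{Im}\psi(t+i0)\,t^{j-1}dt.$$
Hence the nonconstant Fourier coefficients of the even function $|F|$ are positive, and those of $1/|F|$ are negative. Their moduli decrease geometrically, because $F^{-1}(2c)<1$. Since $F(1)=1$, on $|\zeta|=1$ we have
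$$\frac1{|F|}-1=\sum_{j\ge1}\lambda_j|1-\zeta^j|^2,\qquad1-|F|=\sum_{j\ge1}\nu_j|1-\zeta^j|^2,\qquad\lambda_j,\nu_j>0.$$
Put $\lambda(\zeta)=\sum_j\lambda_j|1+\zeta+\dots+\zeta^{j-1}|^2\ge\lambda_1$, and define $\nu(\zeta)$ in the same way. Then $\nu=|F|\lambda$ on the circle, and in particular $\nu(1)=\lambda(1)$. The boundary equation $|F|=1-L+L\operatorname{Re}F$ also shows that the Taylor coefficients of $F$ are $F_j=2\nu_j/L$. They are therefore positive and decreasing for $j\ge1$.

*The weights.* For small $\sigma\in(0,\delta)$, put
$$a(\zeta)=\sum_{j\ge1}a_j\zeta^j=F(\zeta)-\sigma(1-\zeta)\zeta F'(\zeta).$$
Then $a_j\ge(1-\sigma)F_j>0$, $a(1)=1$ and $a'(1)=(1+\sigma)F'(1)$.

Write $\rho=|F|\in[1/\ell,1]$ on the circle. Both $\zeta F'$ and $F-L\rho$ are outward normals to $\mathcal E$. So $\zeta F'=\kappa(F-L\rho)$ with $\kappa$ continuous and positive. Take $\sigma\max\kappa<1$. From $2\operatorname{Re}(1-\zeta)=|1-\zeta|^2$ and the boundary equation,
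$$\begin{aligned}|a-L\rho|^2&=|F-L\rho|^2\big(1-\sigma\kappa(1-\sigma\kappa)|1-\zeta|^2\big),\\|F-L\rho|^2&=(1-L)\rho\,\big(2-(1+L)\rho\big).\end{aligned}\tag{3.5}$$

*Negativity.* Let $e=0$. Working coordinatewise, we may assume that the sequences are scalar. Put $\hat v=\sum v_k\zeta^k$ and $\hat s=(1-\zeta)\hat v$. By Parseval's identity, the left side of (3.4) is the mean over the circle of
$$X_{11}|\hat s|^2+2\operatorname{Re}\big(X_{12}\hat s\,\overline{\hat\omega}\big)+X_{22}|\hat\omega|^2, \tag{3.6}$$
where
$$X_{11}=\frac{2\lambda(\operatorname{Re}a-1)}{|1-\zeta|^2},\qquad X_{12}=\frac{\lambda(a-1)+\nu-\lambda}{1-\zeta},\qquad X_{22}=(1+L)\nu-2\lambda.$$
These functions extend continuously to $\zeta=1$, and $X_{22}\le-(1-L)\lambda_1$.

For $\zeta\ne1$, set $\hat v=1$ and $w=1+\hat\omega$. Then (3.6) becomes
$$\lambda\Big[2\operatorname{Re}\big(\bar w(a-L\rho)\big)-\big(2-(1+L)\rho\big)|w|^2-(1-L)\rho\Big].$$
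By (3.5), its maximum over $w$ is $-\lambda(1-L)\rho\,\sigma\kappa(1-\sigma\kappa)|1-\zeta|^2$. So the Schur complement $X_{11}-|X_{12}|^2/X_{22}$ is bounded above by a negative constant. Thus (3.6) is uniformly negative definite on the circle.

*Truncation.* Keep only the coefficients with $j\le n$, and rescale the three sequences so that $\sum a_j=\sum j^2\lambda_j=\sum j^2\nu_j=1$. As $n\to\infty$, the truncated symbols converge in $C^2$ on the circle to $a$, $\lambda/\lambda(1)$ and $\nu/\lambda(1)$. The numerators of $X_{11}$ and $X_{12}$ still vanish at $1$, to second and first order respectively. Hence the entries $X_{ij}$ converge uniformly. For large $n$ we obtain the bound on $m$, and (3.4) for $e=0$.

A nonzero $e$ adds the mean of $2\lambda\operatorname{Re}\big((\hat v+\hat\omega)\overline{\hat e}\big)$. Since now $\lambda(\zeta)=1+O(|1-\zeta|)$, this is at most $2\langle v,e\rangle_2+CD\|e\|_2$. ∎

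**Algorithm : Initialization.** Choose $x^g\in\mathcal H$ and $\delta\in(0,1)$. Take $a_1,\dots,a_n$ from Lemma 3.4 and the integer $K$ from Lemma 3.5 below.

**Step I :** Compute $u$ by Lemma 2.5 with $\theta=\min\{\delta,K^{-3}\}$.

**Step II :** Set $x^k=u$ for all $k\le K$. For $k>K$, compute
$$x^k=\frac mk\,u+\sum_{j=1}^na_j\Big(1-\frac jk\Big)Mx^{k-j}. \tag{3.7}$$

**Step III :** On stopping at index $N$, return an iterate with the smallest residual $\|x^k-Mx^k\|$.

**Lemma 3.5.** *There are integers $K\ge2n+2$ and $N_0$, depending only on $L$ and $\delta$, with the following property. Let Assumption I hold, and let $p\in\Omega$, $\|u-p\|\le R$ and $\|u-Mu\|\le R/K^3$. Then the sequence of Step II satisfies*
$$\min_{K<k\le N}\|x^k-Mx^k\|\le\frac{2m(1+\delta)^3R}{N}\qquad\forall N\ge N_0.$$
*Moreover, $\{Mx^k\}$ is bounded and $\sum_k\|Mx^k-Mx^{k-1}\|^2<\infty$.*

*Proof.* Translate so that $u=0$. Put $y^k=Mx^k$, $d^k=Jx^k-y^k$ and $r^k=x^k-y^k$. All constants below are independent of $K$, and sums over $k$ run over $k>K$.

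*1. Reduction to bounded sequences.* Fix $N$. Take a closed ball containing $p$ and all $Jx^k$ with $k\le N$. Replace $J$ by the resolvent of the restriction of $\varphi$ to the intersection of $Q$ with this ball. By uniqueness in Lemma 2.1, nothing changes up to index $N$, and $p$ remains a solution. The new $M$ has bounded range. So we may assume that $x^k,y^k,d^k$ are bounded, although we have no uniform bound yet. Put
$$Y=R+\sup_k\|y^k\|<\infty.$$

*2. Weights.* Fix $\beta\ge4$ so large that
$$\frac{(1+\delta)^\beta-1}{(1+\delta)^\beta+1}>\frac1{1+\delta}. \tag{3.8}$$
For a real parameter $P\ge K$, put
$$\chi(t)=\frac{1+t^{-1/2}}{1+(t/P)^\beta},\qquad\eta_k=\sqrt{\chi(k)},\qquad\pi_k=-\chi'(k).$$
The first two derivatives of $\log\chi$ are $O(1/t)$ and $O(1/t^2)$, uniformly in $P$. Direct differentiation and Taylor's formula give, for $k>K$ and $0\le j\le n$,
$$\frac{k^{-3/2}}4\le\frac{\pi_k}{\eta_k^2}\le\frac Ck,\qquad\frac{\eta_k}{\eta_{k-j}}=1-\frac{j\pi_k}{2\eta_k^2}+O(k^{-2}),\qquad\eta_k^2-\eta_{k+1}^2=\pi_k+O(k^{-2}). \tag{3.9}$$
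Also $\sum\pi_k\le1+CK^{-1/2}$, and $\pi_k\ge1/(CP)$ for $P\le k\le2P$.

Define
$$(v_k,\omega_k,\gamma_k)=k\eta_k(\Delta y^k,\Delta d^k,\Delta r^k)\qquad(k>K),$$
and set these vectors equal to zero for $k\le K$. The three sequences are square summable because $\beta\ge4$. Define $e$ and $D$ by the relations in Lemma 3.4, and put
$$\Theta^2=\sum\frac{\|v_k\|^2}{k^2}+\frac{Y^2}K,\qquad V=\sum\pi_kk^2\|\Delta y^k\|^2,\qquad W=V-\sum\pi_k\|y^k\|^2.$$

*3. The sequence $e$.* We have $e_k=k\eta_k\Delta x^k-\sum_ja_jv_{k-j}$ for $k>K$, and $e_k=0$ otherwise. For $k\ge K+2$, taking differences in (3.7) gives
$$e_k=\sum_ja_j\Big(\frac{\eta_k}{\eta_{k-j}}-1\Big)v_{k-j}+\frac{\eta_k}{k-1}\sum_jja_jy^{k-1-j}.$$
By (3.9),
$$e_k=-\frac{m\pi_k}{2\eta_k^2}v_k+\frac{m\eta_k}ky^k+O\Big(\frac1k\sum_{i=0}^n\|\Delta v_{k-i}\|+\frac1{k^2}\sum_{i=0}^n\|v_{k-i}\|+\frac Y{k^2}\Big).$$
This also holds for $k=K+1$, where $e_k$, $v_k$ and $y^k$ are all $O(R/K^2)$. In particular, $\|e\|_2\le C\Theta$ and $\|\gamma\|_2\le C(D+\Theta)$.

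Next, $2\langle y^k,\Delta y^k\rangle=\|y^k\|^2-\|y^{k-1}\|^2+\|\Delta y^k\|^2$. Summation by parts and (3.9) give
$$2\sum\eta_k^2\langle y^k,\Delta y^k\rangle\le\sum\pi_k\|y^k\|^2+C\Theta^2.$$
Consequently,
$$2\langle v,e\rangle_2\le-mW+C\Theta(D+\Theta). \tag{3.10}$$

*4. The energy estimate.* By Lemma 2.4(a),
$$\sum_k\sum_jk^2\eta_k^2\,\Psi_j\big(y^k-y^{k-j},\,d^k-d^{k-j},\,r^k-r^{k-j}\big)\ge0. \tag{3.11}$$
We have
$$k\eta_k(y^k-y^{k-j})=v_k^{[j]}+O\Big(\frac1k\sum_{i=0}^{n-1}\|v_{k-i}\|\Big),$$
and likewise for $d,\omega$ and for $r,\gamma$. Every term of $\Psi_j$ contains a factor $d$ or $r$. Hence the left sides of (3.11) and (3.4) differ by at most
$$C\Big(\Theta+\frac{\|\omega\|_2+\|\gamma\|_2}K\Big)\big(\|\omega\|_2+\|\gamma\|_2\big)\le C\Big(\frac{D^2}K+D\Theta+\Theta^2\Big).$$
Combine this with (3.4) and (3.10). For large $K$, Young's inequality gives
$$\tfrac12c_0D^2+mW\le C\Theta^2.$$
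By (3.9), $\Theta^2\le4K^{-1/2}V+Y^2/K$, while $W\ge V-CY^2$. After increasing $K$ we may absorb the term containing $V$. We obtain
$$D^2+V\le CY^2,\qquad\Theta^2\le CK^{-1/2}Y^2,\qquad W\le CK^{-1/2}Y^2. \tag{3.12}$$

*5. The residuals.* Put $s_k=kr^k/m$ and $t_k=s_k+y^k+k\Delta y^k$. By (3.7),
$$m\eta_kt_k=\sum_ja_j\Big[jv_k-(k-j)\eta_k(y^k-y^{k-j})\Big].$$
Thus $\sum\eta_k^2\|t_k\|^2\le C(D^2+\Theta^2)$. With (3.9) and (3.12), this gives
$$\sum\pi_k\|t_k\|^2\le CY^2/K,\qquad\sum\pi_k\|s_k\|^2\le CY^2. \tag{3.13}$$
Lemma 2.4(b), applied to $x^k$ and $p$, gives $2\langle s_k,y^k\rangle\ge-2R\|s_k\|-C\|s_k\|^2/k$. Since $-k\Delta y^k=s_k+y^k-t_k$, it follows that
$$k^2\|\Delta y^k\|^2-\|y^k\|^2\ge\|s_k\|^2-2R\|s_k\|-\frac Ck\|s_k\|^2-2\|t_k\|(\|s_k\|+Y).$$
Multiply by $\pi_k$ and sum. By (3.12), (3.13) and the Cauchy–Schwarz inequality,
$$\sum\pi_k(\|s_k\|-R)^2\le R^2+CK^{-1/2}Y^2\qquad\text{for every }P\ge K. \tag{3.14}$$

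*6. A uniform bound on $Y$.* We have $\Delta(ky^k)=t_k-s_k-\Delta y^k$. The estimates (3.12)–(3.14) and the lower bound for $\pi_k$ on $[P,2P]$ imply
$$\sum_{P<k\le2P}\|\Delta(ky^k)\|\le CP\,(R+K^{-1/4}Y).$$
For a given $k$, add these inequalities over those $P=K,2K,4K,\dots$ that are less than $k$. This gives $\|y^k\|\le C(R+K^{-1/4}Y)$. Since $Y$ is finite, $Y\le CR$ once $K$ is large. We now fix $K$ so large that the right side of (3.14) is at most $(1+\delta)R^2$.

*7. Conclusion.* Take $P=N/(1+\delta)$. As $N\to\infty$, the sum of $\pi_k$ over $N/(1+\delta)^2\le k\le N$ tends to the left side of (3.8). It therefore exceeds $1/(1+\delta)$ for $N\ge N_0$. By (3.14), some $k$ in this range satisfies $\|s_k\|\le(2+\delta)R$. For this $k$,
$$\|r^k\|=\frac{m\|s_k\|}{k}\le\frac{2m(1+\delta)^3R}{N}.$$

Finally, $\eta_k^2\ge1/2$ for $k\le P$, so $\sum_{k\le P}\|\Delta y^k\|^2\le2\Theta^2\le CR^2$. This bound and the bound $\|y^k\|\le CR$ for $k\le N$ concern the original sequence and do not depend on $N$. Letting $N\to\infty$ proves the last assertion. ∎

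**Theorem 3.6.** *Let $L,\delta\in(0,1)$, let Assumption I hold, and suppose that $\Omega\ne\emptyset$. There are $N_0$ and $N_1$, depending only on $L$ and $\delta$, such that the Algorithm stopped at any $N\ge N_0$ uses at most $N+N_1$ evaluations of $M$ and returns $\hat x$ with*
$$\|\hat x-M\hat x\|\le(1+\delta)^5\,\frac{\Lambda(L)}N\operatorname{dist}(x^g,\Omega).$$
*If the Algorithm is not stopped, $\{x^k\}$ converges strongly to $P_\Omega u$.*

*Proof.* The estimate follows from Lemmas 2.5, 3.4 and 3.5, with $p=P_\Omega x^g$ and $R=(1+\delta)\operatorname{dist}(x^g,\Omega)$.

For convergence, translate so that $u=0$, keep the notation $y^k,d^k,r^k$, and now let $p=P_\Omega0$. By Lemma 3.5 and (3.7), the iterates are bounded and $\sum\|r^k\|^2<\infty$. The second inequality of Lemma 2.4(b) gives $d^k\to0$, and hence $x^k-Jx^k\to0$. By demiclosedness, every weak cluster point of $\{y^k\}$ lies in $\Omega$.

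Put
$$z^k=\frac1m\sum_{j=1}^na_j\sum_{i=0}^{j-1}\Big(1-\frac ik\Big)y^{k-i}.$$
Then $\sum\|z^k-y^k\|^2<\infty$, and (3.7) gives $z^k=(1-1/k)z^{k-1}-r^k/m$. Therefore
$$\|z^k-p\|^2\le\Big(1-\frac1k\Big)\|z^{k-1}-p\|^2+\frac2k\langle-p,z^k-p\rangle-\frac2m\langle r^k,z^k-p\rangle.$$
By Lemma 2.4(b), the last term is at most $C\|r^k\|(\|r^k\|+\|z^k-y^k\|)$, which is summable. The characterization of the projection gives $\limsup\langle-p,z^k-p\rangle\le0$. Lemma 2.3 now yields $z^k\to p$, and so $x^k\to p$. ∎

Letting first $\varepsilon\to0$ and then $\delta\to0$ in Theorem 3.6, and using Theorem 3.2, we obtain (1.4).

**Corollary 3.7.** *Let $\mathcal H$ be infinite-dimensional and $L\in(0,1)$. For deterministic methods that evaluate only $M=TJ$, on problems satisfying Assumption I with $\Omega\ne\emptyset$,*
$$\lim_{\varepsilon\to0}\varepsilon N(L,\varepsilon)=\Lambda(L).$$
*The limit is the same if $J$ and $T$ are required to be affine.*

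The upper bound is asymptotic for fixed $L$. We have not estimated the memory $n$ or the thresholds $K$, $N_0$ and $N_1$.

**Remark 3.8.** At a fixed accuracy, the exponential dependence on $L$ disappears if $Jx$ is available separately. For $x^+=\frac{1+L}2Jx+\frac{1-L}2TJx$ and $p\in\Omega$, firm nonexpansiveness and (1.1) give the usual estimate
$$\|x^+-p\|^2\le\|x-p\|^2-\|x-Jx\|^2-\tfrac14(1-L)^2\|Jx-TJx\|^2.$$
The decrease is at least $(1-L)^2\|x-Mx\|^2/5$. So one of the first $\lceil5(1-L)^{-2}\varepsilon^{-2}\rceil$ iterates has relative residual at most $\varepsilon$. For $\varepsilon=1/6$ this number is polynomial in $\ell$, whereas (3.2) is exponential in $\sqrt\ell$. Thus a deterministic modification of the algorithms of [5] whose worst-case cost is polynomial in $\ell$ must use more than the values of one fixed composition $TJ$.
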